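\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,dsfont}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Price ceilings and constant bids in Simple Clock Auctions with substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

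\begin{abstract}
A Simple Clock Auction sells several categories of items by raising the prices of those that are overdemanded. Zeroual, Akian, Bechler, Chardy and Gaubert proved that a perfectly informed player has an optimal constant bid against a straightforward bidder, provided that the goods are ordinary substitutes for this bidder and that the price grid avoids ties. We prove their theorem by a single induction: a price at which a bid ends the auction is a ceiling for the auction in which this bid is repeated. Under the same hypotheses, the ceiling shows that the value has a piecewise linear limit as the increments vanish. We also show by two examples that, contrary to a statement of these authors, the substitutes condition does not make the Filippov solution of the continuous-time auction unique. We prove uniqueness when tied bundles differ by at most one unit per category. Under ordinary substitutes alone, we prove that the final price is unique for initial prices outside finitely many hyperplanes.
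\end{abstract}

\section{Introduction}

\subsection{Context}
In a Simple Clock Auction (SCA), a format used to sell radio spectrum, bidders announce quantities, and the price of each overdemanded category goes up by a fixed increment. Zeroual, Akian, Bechler, Chardy and Gaubert~\cite{Z} consider a player who knows the valuation of an opponent following straightforward bidding (SB), that is, always asking for the best bundle at the current prices. Their main result on optimality~\cite[Theorem~5]{Z} says that, if the goods are ordinary substitutes for the opponent, the player gains nothing from varying the bid over time. They go on to study the limit of small increments through a differential inclusion.

\subsection{Contributions}
We give a shorter proof of the optimality theorem, in its full generality (Theorem~\ref{th:constant}). The proof in~\cite{Z} shows that the price update is monotone. It then iterates an operator on functions, with a uniform bound on the number of rounds, to show that the payoff of a constant bid is monotone, and it concludes by dynamic programming. We replace these steps by one comparison with a fixed price (Lemma~\ref{lem:ceiling}). The whole argument is in Section~\ref{sec:main}.

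The same ceiling identifies the limit of small increments. Under ordinary substitutes, the limiting price is an explicit infimum, and it is the greatest final price of a Filippov solution (Proposition~\ref{prop:final}). The piecewise linearity of the limiting value and the convergence of the discrete values~\cite[Theorem~12, Corollary~13]{Z} then take a few lines each (Theorem~\ref{th:semilinear}, Corollary~\ref{cor:limit}). We need neither the uniqueness of trajectories nor the list of cells that they visit.

Avoiding uniqueness is necessary, because the uniqueness statement~\cite[Theorem~10]{Z} is false as it stands. In Example~\ref{ex:two} even the final price is not unique, and Example~\ref{ex:three} shows that strong substitutes do not restore uniqueness of the trajectory. We give a short proof of uniqueness under a different hypothesis: bundles demanded at the same price differ by at most one unit per category (Theorem~\ref{th:unique}). This hypothesis is weaker than the structural property on which the proof in~\cite{Z} relies.

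\subsection{Related work}
Comparing a strategy with the constant bid on its final bundle is the idea of~\cite{Z} and, for one category, of~\cite[Proposition~10]{Z1}. We know of no proof of the multidimensional theorem other than that of~\cite{Z}. The two cases in Lemma~\ref{lem:ceiling} are also those of~\cite[Proposition~4]{Z}; the saving comes from applying them to a price that does not move.

The principle that an ascending auction for substitutes cannot overshoot a clearing price is classical. It goes back to Kelso and Crawford~\cite{KC}, and versions of it appear in the work of Gul and Stacchetti~\cite{GS} and Ausubel~\cite{A}. Milgrom and Strulovici~\cite{MS} separate ordinary (weak) from strong substitutes, and prove that clock auctions converge to a pseudo-equilibrium under the former. We claim no novelty for this principle, only for its use here.

For differential inclusions we refer to~\cite{F,AC}. It is well known that Filippov's sliding velocity can be ambiguous where two discontinuity surfaces meet~\cite{DE,JKS}. Example~\ref{ex:three} realizes this phenomenon in an auction. Our proof of Theorem~\ref{th:unique} uses, as in~\cite{Z}, the squared Euclidean distance, the law of demand, and the agreement of two solutions in the coordinates where the drift is constant. Making the last observation for all coordinates at once removes the classification of demand sets.

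\subsection{Notation}
We write $[M]=\{1,\dots,M\}$, $e_j$ for the $j$th basis vector, $\one$ for the all-ones vector and $\mathds{1}$ for an indicator. Inequalities between vectors, weak or strict, hold in every coordinate. The maximum $x\vee y$ and infima of vectors are coordinatewise, and $[x,y]=\{z: x\le z\le y\}$. Open sets and neighborhoods of prices are relative to $\R^M_{\ge0}$.

\section{Multidimensional clock auction}

We recall the model of~\cite{Z}.

\subsection{Valuations and straightforward bidding}
There are $m_j\ge1$ items in category $j\in[M]$, and the set of bundles is $\cM=\prod_j\{0,\dots,m_j\}$. The player and the opponent have valuations $w,v:\cM\to\R$, which are non-decreasing and vanish at $0$.

\begin{definition}
At a price $p\in\R^M_{\ge0}$, the SB opponent demands
\[\cD(p)=\argmax_{\delta\in\cM}\{v(\delta)-\langle\delta,p\rangle\}.\]
The \emph{indifference locus} $\cT$ is the set of prices at which $\cD(p)$ has several elements. Outside $\cT$, we regard $\cD(p)$ as a vector with coordinates $\cD_j(p)$. The \emph{clearing set} of a bid $k\in\cM$ is
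\[E_k=\{q\in\R^M_{\ge0}\setminus\cT:\ k+\cD(q)\le m\}.\]
\end{definition}

The set $\cT$ lies in finitely many hyperplanes. We have $\cD(x)\subseteq\cD(p)$ for $x$ near $p$, so $E_k$ is open. If $p_j>v(m)$, no bundle in $\cD(p)$ contains an item of category $j$. In particular, $E_k$ contains every $q>v(m)\one$.

In~\cite{Z}, $v$ is also taken strictly concave, so that every bundle is the only demand at some price. Our theorems do not need this, but both counterexamples satisfy it.

\subsection{Auction mechanism}
Fix an initial price $p_{\min}\ge0$ and increments $\epsilon>0$. As in~\cite{Z}, the grid $G=\prod_j(p_{\min,j}+\epsilon_j\Z_{\ge0})$ is assumed to avoid $\cT$. A bid $k$ at a price $p\in G$ ends the auction if $p\in E_k$, and the player then gets $w(k)-\langle k,p\rangle$. Otherwise the price becomes $T(k,p)$, where
\[T_j(k,p)=p_j+\epsilon_j\mathds{1}_{k_j+\cD_j(p)>m_j}.\]
The auction always ends, since each non-final round raises a price and a price above $v(m)$ is never raised.

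\subsection{Optimal strategy against SB}
A \emph{strategy} is a sequence of bids $(k^n)_{n\ge0}$ obeying the eligibility rule $\|k^{n+1}\|_1\le\|k^n\|_1$.

\begin{definition}
For $k\in\cM$ and $p\in G$, let $W(k,p)$ be the largest payoff of a strategy that starts at the price $p$ with $k^0=k$. Let $\tilde V(k,p)$ be the largest payoff of such a strategy with $k^1=k^2=\cdots$.
\end{definition}

\section{Optimality of a constant strategy}

\subsection{Ordinary substitutes}
\begin{definition}
The goods are \emph{(ordinary) substitutes} for the opponent if, for all prices $x,q\notin\cT$ and all $j\in[M]$,
\begin{equation}\label{eq:sub}
x\le q\ \text{ and }\ x_j=q_j\ \implies\ \cD_j(x)\le\cD_j(q).
\end{equation}
\end{definition}

\subsection{Main result on optimality}\label{sec:main}
\begin{lemma}[Ceiling]\label{lem:ceiling}
Assume~\eqref{eq:sub}, and let $q\in G\cap E_l$. If the player repeats the bid $l$ from a price of $G$ that is at most $q$, then the price stays at most $q$.
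\end{lemma}
\begin{proof}
Let $x\le q$ be the current price, and let $j\in[M]$. If $x_j<q_j$, then $x_j+\epsilon_j\le q_j$, since both prices are on the grid. If $x_j=q_j$, then $l_j+\cD_j(x)\le l_j+\cD_j(q)\le m_j$, so $x_j$ is not raised. Hence $T(l,x)\le q$.
\end{proof}

\begin{theorem}\label{th:constant}
If the goods are substitutes for the opponent, then $W(k,p)=\tilde V(k,p)$ for all $k\in\cM$ and $p\in G$.
\end{theorem}
\begin{proof}
Clearly $\tilde V\le W$, with equality if the auction ends in round $0$. Otherwise, take any strategy starting with $k$ at $p$, and let it end with the bid $l$ at the price $q$. Then $\|l\|_1\le\|k\|_1$, $T(k,p)\le q$ and $q\in E_l$. So $(k,l,l,\dots)$ is a strategy, and by Lemma~\ref{lem:ceiling} it wins the same bundle $l$ at a price at most $q$.
\end{proof}

If the opening bid is free, the same argument applies to $(l,l,\dots)$. Thus a bid that is constant from round $0$ is optimal.

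\section{Continuous auction}

\subsection{Auction as a differential inclusion}
Fix $k\in\cM$. The \emph{drift} of a bundle $\delta$ is the vector $u^\delta$ with $u^\delta_j=\mathds{1}_{k_j+\delta_j>m_j}$. For $p\notin\cT$, put $\gamma_k(p)=u^{\cD(p)}$. Since $\gamma_k$ has finitely many values, its Filippov regularization $\Gamma_k(p)$ is the convex hull of the values that $\gamma_k$ takes arbitrarily close to $p$. The continuous auction of~\cite{Z} is
\begin{equation}\label{eq:inc}
\dot\rho(t)\in\Gamma_k(\rho(t))\ \text{ a.e.},\qquad\rho(0)=p,\tag{$I_p$}
\end{equation}
with $\rho$ absolutely continuous on $[0,\infty)$. Solutions are non-decreasing and $1$-Lipschitz in each coordinate.

We use two standard facts~\cite[Ch.~2, \S7]{F}. For a bounded upper semicontinuous map on $\R^M$ with nonempty compact convex values, a global solution exists from every point, and a locally uniform limit of solutions is a solution. Both apply to $x\mapsto\Gamma_k(x\vee0)$, hence to~\eqref{eq:inc}.

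By definition,
\begin{equation}\label{eq:hull}
\Gamma_k(p)\subseteq\conv\{u^\delta:\delta\in\cD(p)\}.
\end{equation}
Equality holds if every bundle is the only demand at some price. Indeed, if $\delta\in\cD(p)$ is the only demand at $p'$, it is the only demand on the segment from $p$ to $p'$, except possibly at $p$. Finally, adding two optimality inequalities gives the law of demand:
\begin{equation}\label{eq:law}
\langle\delta-\delta',x-y\rangle\le0\quad\text{for }\delta\in\cD(x),\ \delta'\in\cD(y).
\end{equation}

\subsection{Uniqueness of solution}
Theorem~10 of~\cite{Z} asserts that~\eqref{eq:inc} has exactly one solution when $v$ is strictly concave and satisfies~\eqref{eq:sub}. We give two counterexamples. In each, $v$ is the restriction of a strictly concave quadratic $f$ with $f(0)=0$ and $\nabla f>0$ on $[0,m]$. So $v$ is increasing, each bundle $\delta$ is the only demand at the price $\nabla f(\delta)$, and equality holds in~\eqref{eq:hull}.

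\begin{example}[Two final prices]\label{ex:two}
Take $m=(3,2)$, $k=(1,1)$, and
\[v(\delta)=f(\delta)=50s-2s^2-\delta_2^2,\qquad s=2\delta_1+3\delta_2.\]
To check~\eqref{eq:sub}, let $\delta$ and $\delta'$ be the unique demands at $p$ and $p+te_2$, with $t>0$. By~\eqref{eq:law}, $\delta'_2\le\delta_2$. If $\delta'_1<\delta_1$, then $\partial_1\partial_2f<0$ gives
\[v(\delta_1,\delta'_2)-v(\delta')\ge v(\delta)-v(\delta'_1,\delta_2)>p_1(\delta_1-\delta'_1),\]
which contradicts the optimality of $\delta'$. The same argument applies with the categories exchanged.

Let $\pi(\theta)=(50,73)+\theta(2,3)$ for $\theta\in[0,2]$. At this price, the opponent's payoff from $\delta$ is $(25-\theta)s-2s^2+\mathds{1}_{\delta_2=1}$. The only bundles with $s=6$ are $(3,0)$ and $(0,2)$, and their payoff exceeds that of $\delta$ by
\[(s-6)(2s-13+\theta)-\mathds{1}_{\delta_2=1}.\]
The product is at least $1$ when $s\ne6$. So $(3,0)$ and $(0,2)$ are demanded on the whole segment. Their drifts are $e_1$ and $e_2$, whence $(\frac25,\frac35)\in\Gamma_k(\pi(\theta))$. Moreover, $(2,1)$ is demanded at $\pi(0)$ and $(1,1)$ at $\pi(2)$, and both have drift $0$. Therefore
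\[t\mapsto\pi(0)\quad\text{and}\quad t\mapsto\pi(\min(t/5,2))\]
are two solutions starting at $(50,73)$. They end at $(50,73)$ and $(54,79)$ respectively.
\end{example}

\begin{example}[Strong substitutes]\label{ex:three}
Take $m=k=(1,2,1)$ and $v(\delta)=10s-s^2$, where $s=\|\delta\|_1$. A suitable $f$ is $10s-s^2+\delta_1(1-\delta_1)+\delta_3(1-\delta_3)$. The opponent buys items from the cheapest upward, as long as the marginal values $9,7,5,3$ exceed their prices. Raising the prices of other items can only move a given item earlier in this order. So~\eqref{eq:sub} holds, even if each item has its own price. This is the strong substitutes condition of~\cite{MS}.

At the price $\lambda\one$ with $5\le\lambda\le7$, all four bundles of size two are demanded. Their drifts are
\[(1,1,0),\quad(0,1,1),\quad(1,0,1),\quad(0,1,0).\]
The first three have mean $\frac23\one$, and the last two have mean $\frac12\one$. So for every $c\in[\frac12,\frac23]$, the path $t\mapsto(5+ct)\one$, $t\in[0,3]$, is the beginning of a solution.
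\end{example}

The proof in~\cite{Z} rests on its Proposition~7, according to which two distinct bundles demanded at the same price differ by $\pm e_i$ or $e_i-e_j$. The examples exhibit the differences $(3,-2)$ and $(1,-2,1)$. The underlying result of Baldwin and Klemperer~\cite{BK} concerns strong substitutes, and only constrains demand regions that share a facet. When the conclusion of that proposition does hold, the next theorem applies. It also applies to every valuation when $m=\one$.

\begin{theorem}\label{th:unique}
Suppose that $\|\delta-\delta'\|_\infty\le1$ whenever $\delta$ and $\delta'$ are demanded at the same price. Then~\eqref{eq:inc} has exactly one solution, for all $k\in\cM$ and $p\in\R^M_{\ge0}$.
\end{theorem}
\begin{proof}
It suffices to show that two solutions $x,y$ starting at the same price $p$ agree for a short time. Choose a time interval $[0,t_0]$ on which $\cD(x(t))$ and $\cD(y(t))$ are contained in $\cD(p)$, and let $j\in[M]$.

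If $u^\delta_j$ is the same for all $\delta\in\cD(p)$, then $x_j=y_j$ on $[0,t_0]$ by~\eqref{eq:hull}. Otherwise, the integer $k_j+\delta_j-m_j$ takes both a positive and a nonpositive value on $\cD(p)$. By hypothesis, its values are then $0$ and $1$, so it equals $u^\delta_j$. Hence, for $\delta\in\cD(x(t))$ and $\delta'\in\cD(y(t))$,
\[\langle u^\delta-u^{\delta'},x(t)-y(t)\rangle=\langle\delta-\delta',x(t)-y(t)\rangle\le0\]
by~\eqref{eq:law}. Taking convex combinations gives $\frac{d}{dt}\|x-y\|_2^2\le0$ almost everywhere on $[0,t_0]$.
\end{proof}

\subsection{Value in continuous auction}
We no longer assume the hypothesis of Theorem~\ref{th:unique}. The rest of this section uses only the following one.

\begin{assumption}\label{as:sub}
The valuation $v$ satisfies the ordinary substitutes condition~\eqref{eq:sub}.
\end{assumption}

\begin{definition}
For $k\in\cM$ and $p\in\R^M_{\ge0}$, let
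\begin{align*}
P_k(p)&=\inf\{q\in E_k:\ q\ge p\},\\
\cV(k,p)&=w(k)-\langle k,P_k(p)\rangle.
\end{align*}
Put $\tilde\cV(k,p)=w(k)-\langle k,p\rangle$ if $p\in E_k$, and $\tilde\cV(k,p)=\max_{\|l\|_1\le\|k\|_1}\cV(l,p)$ otherwise.
\end{definition}

Note that $p\le P_k(p)\le p+v(m)\one$. In~\cite{Z}, $P_k(p)$ is defined as the limit of the solution of~\eqref{eq:inc}. By the next proposition, the two definitions agree whenever all solutions have the same limit, that is, whenever the definition of~\cite{Z} is unambiguous.

\begin{proposition}\label{prop:final}
Under Assumption~\ref{as:sub}, every solution of~\eqref{eq:inc} converges, and $P_k(p)$ is the greatest of the limits. If $p>0$ and $P_k$ is continuous at $p$, then every solution converges to $P_k(p)$.
\end{proposition}
\begin{proof}
\emph{Upper bound.} Let $\rho$ solve~\eqref{eq:inc}, and let $q\in E_k$ with $q\ge p$. Choose $\eta>0$ such that $[q,q+\eta\one]\subseteq E_k$. If $x\notin\cT$ satisfies $x<q+\eta\one$ and $x_j>q_j$, then $x\vee q$ lies in this box, and~\eqref{eq:sub} gives
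\[k_j+\cD_j(x)\le k_j+\cD_j(x\vee q)\le m_j.\]
The two inequalities imposed on $x$ define an open set, so the $j$th coordinate of $\Gamma_k$ vanishes on this set. Thus, as long as $\rho<q+\eta\one$, no $\rho_j$ can rise above $q_j$. By continuity, $\rho\le q$ at all times. Taking the infimum over $q$ gives $\rho\le P_k(p)$. Being monotone, $\rho$ converges.

\emph{Lower bound.} Put $\tau=Mv(m)+1$. We claim that
\begin{equation}\label{eq:lower}
\rho(\tau)\ge P_k(y)\quad\text{for every solution with }\rho(0)>y\ge0.
\end{equation}
Outside the closure $\overline{E_k}$, every vector of $\Gamma_k$ has coordinate sum at least $1$. By the upper bound, $\sum_j\rho_j$ increases by at most $Mv(m)$ in total. So $\rho(t)\in\overline{E_k}$ for some $t\le\tau$. As $\rho(t)>y$, this point is a limit of points of $E_k$ lying above $y$. Hence $\rho(t)\ge P_k(y)$, which proves~\eqref{eq:lower}.

\emph{Conclusion.} Take solutions starting at $p+\one/n$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a solution of~\eqref{eq:inc}. By~\eqref{eq:lower} with $y=p$, this solution reaches $P_k(p)$. For the last assertion, apply~\eqref{eq:lower} to any solution of~\eqref{eq:inc} with $y=p-\eta\one$, and let $\eta\to0$.
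\end{proof}

A set is \emph{semilinear} if it is a finite union of sets defined by finitely many weak or strict affine inequalities. A function is semilinear if its graph is. Semilinear sets are stable under Boolean operations and projections, hence under quantification. A semilinear function is affine on each part of a finite partition of its domain into semilinear sets~\cite[Ch.~1, \S7]{vdD}. In particular, it is continuous outside finitely many hyperplanes.

\begin{theorem}\label{th:semilinear}
Under Assumption~\ref{as:sub}, the functions $P_k$, $\cV(k,\cdot)$ and $\tilde\cV(k,\cdot)$ are semilinear for all $k\in\cM$. For $p$ outside finitely many hyperplanes, every solution of~\eqref{eq:inc} converges to $P_k(p)$.
\end{theorem}
\begin{proof}
The set $E_k$ is the union, over the bundles $\delta\le m-k$, of the sets of prices at which $\delta$ strictly beats every other bundle. So it is semilinear. The infimum defining $P_k$ can be written with quantifiers over $E_k$ and $\R$, so $P_k$ is semilinear. The two values are obtained from the functions $P_l$ by affine maps, a finite maximum and a case distinction on $E_k$. The last assertion follows from Proposition~\ref{prop:final}.
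\end{proof}

Discontinuities do occur. In Example~\ref{ex:two}, the price $(50,73)$ lies in $\overline{E_k}$, so $P_k(p)\le(50,73)$ for all $p<(50,73)$. Yet $P_k(50,73)\ge(54,79)$ by Proposition~\ref{prop:final}. Thus $\cV(k,\cdot)$ jumps at this price.

\begin{corollary}\label{cor:limit}
Under Assumption~\ref{as:sub}, let $\epsilon\to0$ along increments whose grids contain $p$ and avoid $\cT$. Then the values $W_\epsilon(k,p)$ of the discrete auctions converge to $\tilde\cV(k,p)$, for all $k\in\cM$.
\end{corollary}
\begin{proof}
If $p\in E_k$, the two values are equal. Otherwise, Theorem~\ref{th:constant} gives
\[W_\epsilon(k,p)=\max_{\|l\|_1\le\|k\|_1}\{w(l)-\langle l,q^\epsilon_l\rangle\},\]
where $q_l^\epsilon$ is the final price when $l$ is repeated from $T(k,p)$. Since $q^\epsilon_l\in E_l$ and $q^\epsilon_l\ge p$, we have $q^\epsilon_l\ge P_l(p)$.

Conversely, let $q\in E_l$ with $q\ge p$. The box $[q+\epsilon,q+2\epsilon]$ contains a grid point. This point is at least $T(k,p)$, and it lies in the open set $E_l$ once $\epsilon$ is small. Lemma~\ref{lem:ceiling} gives $q^\epsilon_l\le q+2\epsilon$, so $\limsup q^\epsilon_l\le q$. Taking the infimum over $q$ yields $q^\epsilon_l\to P_l(p)$.
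\end{proof}

The increments need not be equal across categories, and $P_l$ need not be continuous at $p$.

\section{Conclusion}
Against an SB opponent with ordinary substitutes, a constant bid cannot push the prices past a point at which it would end the auction. On grids avoiding ties, this fact gives the optimality of constant bids and the piecewise linear limit of the value. Filippov's regularization can admit several trajectories, and the discrete auctions converge to the greatest of their final prices. Theorem~\ref{th:unique} gives a sufficient condition for the trajectory itself to be unique. We have not characterized the valuations for which this uniqueness holds.

\begin{thebibliography}{99}
\bibitem{Z} J.~Zeroual, M.~Akian, A.~Bechler, M.~Chardy, and S.~Gaubert, ``Dynamics of multidimensional Simple Clock Auctions,'' arXiv:2512.10614, 2025.
\bibitem{Z1} J.~Zeroual, M.~Akian, A.~Bechler, M.~Chardy, and S.~Gaubert, ``Optimal strategy against straightforward bidding in clock auctions,'' arXiv:2512.09788, 2025.
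\bibitem{KC} A.~S. Kelso and V.~P. Crawford, ``Job matching, coalition formation, and gross substitutes,'' \emph{Econometrica}, vol.~50, pp.~1483--1504, 1982.
\bibitem{GS} F.~Gul and E.~Stacchetti, ``The English auction with differentiated commodities,'' \emph{J. Econ. Theory}, vol.~92, pp.~66--95, 2000.
\bibitem{A} L.~M. Ausubel, ``An efficient dynamic auction for heterogeneous commodities,'' \emph{Amer. Econ. Rev.}, vol.~96, pp.~602--629, 2006.
\bibitem{MS} P.~Milgrom and B.~Strulovici, ``Substitute goods, auctions, and equilibrium,'' \emph{J. Econ. Theory}, vol.~144, pp.~212--247, 2009.
\bibitem{F} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{AC} J.-P. Aubin and A.~Cellina, \emph{Differential Inclusions}. Springer, 1984.
\bibitem{DE} L.~Dieci and C.~Elia, ``Piecewise smooth systems near a co-dimension 2 discontinuity manifold: can one say what should happen?'' arXiv:1508.02639, 2015.
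\bibitem{JKS} M.~R. Jeffrey, G.~Kafanas, and D.~J.~W. Simpson, ``Jitter in dynamical systems with intersecting discontinuity surfaces,'' arXiv:1610.03976, 2016.
\bibitem{BK} E.~Baldwin and P.~Klemperer, ``Understanding preferences: `demand types', and the existence of equilibrium with indivisibilities,'' \emph{Econometrica}, vol.~87, pp.~867--932, 2019.
\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
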